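# A Sharp Limit on Fast Saturating Gates under Stochastic Adam with Constant Learning Rate and ε = 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, a forget gate that saturates faster than the sigmoid learns long time scales faster (Ohno, Kanai and Ida 2022). We show that this principle fails for stochastic RMSprop and Adam. We study one gate parameter trained with a constant learning rate, $\epsilon=0$ and $\beta_1<\sqrt{\beta_2}$, under bounded, atomless i.i.d. gradient noise that takes both signs. For every superexponential gate with a regular tail, the outcome is governed by the probability $p$ that a gradient asks for longer memory, whatever the mean gradient is. The gate converges to 1 with probability zero if $p<p_*$ and with positive probability if $p>p_*$, where $p_*=(\sqrt{\beta_2}-\beta_1)/(2\sqrt{\beta_2}-\beta_1)$. Below the threshold, the doubly exponential fast gate ever reaches time scale $T$ with probability $(\log T)^{-\theta_*+o(1)}$, for an explicit $\theta_*>0$. In contrast, suitable hyperparameters make every gate with at most exponential saturation learn whenever the mean gradient favors longer memory. In this setting, exponential is thus the highest order of saturation that can be tuned to learn under every noise law.

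## 1 Introduction

A gated recurrent unit keeps information for a long time only if its forget gate $f=\phi(z)$ is close to 1, where the derivative of $\phi$ is small. Ohno, Kanai and Ida (2022) proved that gradient flow moves $f$ faster in this region when $\phi$ has a *higher* order of saturation. This led them to the fast gate $\sigma(\sinh z)$, where $\sigma$ is the sigmoid. Their theorem favors ever faster gates, such as $\sigma(\sinh\sinh z)$. Their networks are trained with stochastic gradients, mostly by RMSprop and Adam. From a noise-free simulation, they conclude that the method carries over to these optimizers.

We ask how far the theorem extends in that direction. We keep their learning problem and draw its examples at random. We then prove that, for RMSprop and Adam with a constant learning rate and $\epsilon=0$, no regular gate beyond the exponential order is reliable.

The reason is that one step changes the derivative of a superexponential gate by an unbounded factor. A step toward shorter memory makes the next gradient so large that it overwrites both moment estimates. The parameter then moves by a fixed distance determined by the sign of that gradient. We show that these jumps account for almost all motion in the saturated region.

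Our contributions, for these optimizers and for bounded, atomless noise of both signs, are the following.

- We find the exact threshold for convergence of a superexponential gate to a boundary (Theorem 4.3). It does not depend on the gate, the learning rate or the gradient magnitudes. The noise may depend on the history, under uniform bounds.
- For i.i.d. noise below the threshold, we find the exact exponent of the probability that a given time scale is ever reached (Theorem 4.5).
- We show that a regular gate can be tuned to learn under every i.i.d. law that favors long memory if and only if its saturation is at most exponential (Corollary 5.2). One fixed law makes all superexponential gates fail with positive probability for all hyperparameters with $\beta_1<\sqrt{\beta_2}$.

Like the theorem they delimit, these results are asymptotic. Section 5.3 discusses their scope.

## 2 Preliminaries

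### 2.1 Gates and Time Scales

A *gate* is a $C^1$ function $\phi:\mathbb R\to(0,1)$ with $\phi'>0$, $\phi(-z)=1-\phi(z)$ and $\phi(z)\to1$ as $z\to\infty$. Without new input, a cell with gate value $f$ is multiplied by $f^D$ over a delay of $D$ steps. Its *time scale* is $T=-1/\log f$ (Tallec and Ollivier 2018). We fix an integer $D\ge1$ and write $\psi=(\phi^D)'$.

### 2.2 RMSprop and Adam

Let $z_1$ be deterministic. Write $f_k=\phi(z_k)$, and let $T_k$ be its time scale. If the $k$-th loss $L_k$ depends on $z$ through $f$, its negative gradient is $\xi_k\psi(z_k)$, where $\xi_k=-\partial L_k/\partial(f^D)$. Adam (Kingma and Ba 2015) with $\epsilon=0$ and $M_0=V_0=0$ is

$$
\begin{aligned}
M_k&=\beta_1M_{k-1}+\xi_k\psi(z_k),& V_k&=\beta_2V_{k-1}+\xi_k^2\psi(z_k)^2,\\
w_k&=M_k/\sqrt{V_k},& z_{k+1}&=z_k+h_kw_k .
\end{aligned}\tag{1}
$$

For a learning rate $\eta>0$, put $h=\eta(1-\beta_1)/\sqrt{1-\beta_2}$. Then $h_k=h\sqrt{1-\beta_2^k}/(1-\beta_1^k)$ with bias correction and $h_k=h$ without it. We allow both. RMSprop is the case $\beta_1=0$.

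Throughout, we assume $0\le\beta_1<\sqrt{\beta_2}<1$ and set

$$
\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad H=\frac{h}{1-\rho},\qquad p_*=\frac{1-\rho}{2-\rho}.
$$

Thus $p_*=1/2$ for RMSprop, and $p_*\approx0.0905$ for Adam's default $(\beta_1,\beta_2)=(0.9,0.999)$.

## 3 Related Work

The closest work is Ohno, Kanai and Ida (2022), from whom we take the learning problem and the fast gate. Other modifications of the gate or decay parameter are studied by Gu et al. (2020) and Wang and Li (2024).

Reddi, Kale and Kumar (2018) showed that rare large gradients can drive Adam in the wrong direction, and our skewed noise law follows their idea. Their problem is chosen after $(\beta_1,\beta_2)$. Heilman and Mohanty (2026) give further counterexamples. For a fixed smooth problem, Zhang et al. (2026) recover convergence by taking $\beta_2$ large. Their guarantee concerns the gradient norm, which vanishes at both ends of a gate, so it does not determine which end is reached.

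Dereich et al. (2025) show that symmetry of the data characterizes the consistency of Adam on quadratic problems. Kar (2026) computes a bias of RMSprop against rare tokens, which disappears as $\beta_2\to1$, and observes the threshold $1/2$ for sign descent. For superexponential gates, we show that neither a large $\beta_2$, nor a small learning rate, nor symmetric noise guarantees learning.

Several ingredients of the mechanism are known. Balles and Hennig (2018) relate Adam to sign descent. Bai et al. (2026) analyze how geometric decay of the second moment amplifies the effective learning rate. Ziyin et al. (2021) show that SGD can converge to local maxima, and Dufort-Labbé et al. (2025) explain why saturated regions can attract under multiplicative noise. To our knowledge, the threshold $p_*$, the tail exponent and the classification of gates are new.

## 4 Analysis of Saturation under Gradient Noise

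We first specify the noise and the classes of gates, and then state the threshold. The proofs are in Appendix A.

### 4.1 Problem Setting

The problem of Ohno et al. is to minimize $c\,|f^D-\lambda|$ with target $\lambda=1$. We draw i.i.d. examples $(c_k,\lambda_k)\in(0,1]\times\{0,1\}$, so that some examples ask the cell to forget. Then

$$
L_k=c_k|f^D-\lambda_k|,\qquad \xi_k=(2\lambda_k-1)c_k,\qquad \mathbb EL_k=\mu\,(1-f^D)+\text{const},
$$

where $\mu=\mathbb E\xi_k$. If $\mu>0$, the population problem is exactly theirs, and learning means $f_k\to1$.

Our main theorem allows more general noise. Let $\mathcal F_k$ be the history before $\xi_k$ is drawn, and let $p_k=\mathbb P(\xi_k>0\mid\mathcal F_k)$.

**Assumption 4.1.** There are $p_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $k$ and all intervals $I$,

$$
|\xi_k|\le1,\qquad \mathbb P(\xi_k\in I\mid\mathcal F_k)\le\omega(|I|),\qquad p_0\le p_k\le1-p_0 .
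$$

By *i.i.d. noise* we mean i.i.d. $\xi_k$ with an atomless law on $[-1,1]$ and $p=\mathbb P(\xi_k>0)\in(0,1)$. Such noise satisfies the assumption. The bound 1 is a normalization, since (1) is scale invariant. Because Adam acts coordinatewise, $z$ may also be an input-independent decay parameter of a jointly trained network, provided its gradients satisfy the assumption.

### 4.2 Order of Saturation

**Definition 4.2.** Let $\ell_\phi=-\phi'/\phi''$.

- A gate is *superexponential* if it is $C^3$ with $\phi''<0$ for large $z$, and $\ell_\phi(z)\to0$ and $\ell_\phi'(z)\to0$ as $z\to\infty$.
- A gate is *at most exponential* if $\log\phi'$ is Lipschitz.

The sigmoid and the normalized softsign are at most exponential. The gates $\sigma(z+z^3)$, $\sigma(\sinh z)$ and $\sigma(\sinh\sinh z)$ are superexponential, as one checks from $1/\ell_\phi=(2\phi-1)\alpha'-\alpha''/\alpha'$ for $\phi=\sigma\circ\alpha$.

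Call a $C^3$ gate *regular* if $\phi''<0$ for large $z$ and both $\ell_\phi$ and $\ell_\phi'$ have limits, possibly infinite. A regular gate lies in exactly one of the two classes, according to whether $\lim\ell_\phi$ is zero or positive. An at most exponential gate satisfies $1-\phi(z)\ge ce^{-Az}$ for $z\geq0$ and some $c,A>0$. Hence every regular gate with a higher order of saturation than $\sigma$, in the sense of Ohno et al., is superexponential.

### 4.3 A Sharp Threshold for Superexponential Gates

**Theorem 4.3.** *Let $\phi$ be superexponential, and let Assumption 4.1 hold. The following hold for (1), for every $\eta>0$ and every $z_1$.*

1. *If there are $p<p_*$ and $Z_0$ such that $p_k\le p$ whenever $z_k\ge Z_0$, then $\mathbb P(f_k\to1)=0$.*
2. *If there are $p>p_*$ and $Z_0$ such that $p_k\ge p$ whenever $z_k\ge Z_0$, then $\mathbb P(f_k\to1)>0$. Moreover, almost surely $f_k$ converges to 0 or to 1.*

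*Both statements also hold with $(z_k,p_k,f_k)$ replaced by $(-z_k,1-p_k,1-f_k)$.*

Since $p_*\le1/2$, the theorem and its mirror image give a classification for i.i.d. noise.

**Corollary 4.4.** *For a superexponential gate and i.i.d. noise, whatever the value of $\mu$:*

- *if $p<p_*$, then $f_k\to0$ almost surely;*
- *if $p_*<p<1-p_*$, then $f_k$ converges almost surely, and its limit is 0 or 1, each with positive probability;*
- *if $p>1-p_*$, then $f_k\to1$ almost surely.*

To see where $p_*$ comes from, consider a step at which the new gradient dwarfs the stored moments. We call such a step a *vote*. If $\xi_k<0$, then $z$ moves by about $-h$, and the next step is again a vote. If $\xi_k>0$, the following gradients are negligible, and momentum carries $z$ forward by about $h(1+\rho+\rho^2+\cdots)=H$. The mean displacement $pH-(1-p)h$ vanishes at $p=p_*$.

The main work is to control the long stretches between votes. During them Adam does respond to the mean gradient, and we must show that their total effect is negligible.

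The same description gives the probability of ever reaching a long time scale.

**Theorem 4.5.** *Let $\phi$ be superexponential, and let the noise be i.i.d. with $p<p_*$. Let $\theta_*$ be the positive root of $pe^{\theta H}+(1-p)e^{-\theta h}=1$. Then*

$$
\mathbb P\Big(\sup_kz_k\ge x\Big)=e^{-(\theta_*+o(1))x}\qquad(x\to\infty).
$$

*In particular, for the fast gate, $\mathbb P(\sup_kT_k\ge T)=(\log T)^{-\theta_*+o(1)}$ as $T\to\infty$.*

For RMSprop, $\theta_*=h^{-1}\log\frac{1-p}{p}$. Lowering the learning rate therefore makes this tail lighter.

## 5 Separation of Gates

### 5.1 Gates with at Most Exponential Saturation

**Theorem 5.1.** *Let $\phi$ be at most exponential, and let the noise be i.i.d. with $\mu>0$. Suppose that either*

- *(a) the law of $\xi_k$ is symmetric about $\mu$, or*
- *(b) $\beta_2$ is sufficiently close to 1, depending on $\beta_1$ and the law.*

*Then for every sufficiently small $\eta$, almost surely $\liminf_kz_k/k>0$. In particular $f_k\to1$, and for the sigmoid $T_k$ grows exponentially.*

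Call a gate *reliable* if, for every i.i.d. noise with $\mu>0$, some choice of $(\eta,\beta_1,\beta_2)$ with $\beta_1<\sqrt{\beta_2}$ makes (1) satisfy $f_k\to1$ almost surely.

**Corollary 5.2.** *A regular gate is reliable if and only if it is at most exponential.*

### 5.2 Examples and Comparison

**Rare demand for memory.** Let $\nu_p$ be uniform on $[0,1]$ with probability $p$ and uniform on $[-p,0]$ otherwise. Its mean is $p^2/2>0$.

Under $\nu_{1/3}$ we have $1-p>1/2\ge p_*$. By the mirror image of Theorem 4.3(2), every superexponential gate converges to 0 with positive probability, for all admissible hyperparameters. Together with Theorem 5.1(b), this proves Corollary 5.2.

The failure can also be made certain. Fix $\beta_1$ and take $p=(1-\beta_1)/3$. If $\sqrt{\beta_2}\ge(1+\beta_1)/2$, then $p_*\ge(1-\beta_1)/2>p$. Hence every superexponential gate converges almost surely to the *worst* value $f=0$, for all such $\beta_2$ and all $\eta$. Table 1 compares the gates on this problem.

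| Gate | Saturation order | $1-f$ under gradient flow at time $\tau$ | Stochastic Adam |
|---|---|---|---|
| Softsign | $O(z^{-1})$ | $O(\tau^{-1/3})$ | $f_k\to1$ a.s. |
| Sigmoid | $O(e^{-z})$ | $O(\tau^{-1})$ | $f_k\to1$ a.s., exponentially fast |
| Fast | $O(e^{-e^z})$ | $o(\tau^{-1})$ | $f_k\to0$ a.s. |

*Table 1: The gradient flow rates are from Ohno et al. The last column is for (1) under $\nu_{(1-\beta_1)/3}$, with the same $\beta_2$ close to 1 and the same small $\eta$ in all rows.*

**Symmetric noise.** Let $\xi_k$ be uniform on $[-1/2,1]$, so that both the mean and the median favor memory. Suppose $\rho>1/2$, as for default Adam. Then $p_*<1/3$, and every superexponential gate converges to 0 with positive probability, for every $\eta$. The sigmoid converges to 1 almost surely for small $\eta$.

**A finite target.** Let $D=1$ and $L_k=(f-\lambda_k)^2/4$, with i.i.d. $\lambda_k$ uniform on $[-1,2]$. The population loss is strongly convex in $f$, with minimizer $1/2$. Here $p_k=(2-f_k)/3\in[1/3,2/3]$. If $\rho>1/2$, Theorem 4.3 shows that every superexponential gate converges almost surely to 0 or 1. These are the two maximizers of the loss on $[0,1]$.

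### 5.3 Scope

Our theorems concern $\epsilon=0$. They still rule out learning-time bounds that are uniform as $\epsilon\to0$. Let $T_k^\epsilon$ be the time scale when $\epsilon>0$ is added to Adam's denominator. For i.i.d. noise and fixed $n$, continuity of the iterates in $\epsilon$ and Fatou's lemma give

$$
\limsup_{\epsilon\to0}\mathbb P\Big(\max_{k\le n}T^\epsilon_k\ge T\Big)\le\mathbb P\Big(\sup_kT_k\ge T\Big).
$$

For the fast gate with $p<p_*$, the right side is $(\log T)^{-\theta_*+o(1)}$, however large $n$ is. For fixed $\epsilon>0$, the normalization stops once the gradients fall below $\epsilon$, and we make no claim about the limit.

The proofs operate where $\ell_\phi(z)$ is much smaller than the step size, and their constants are very large at usual hyperparameters. The results therefore do not contradict the experiments of Ohno et al. We do not treat noise with atoms, decaying learning rates, input-dependent gates or the critical value $p=p_*$.

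## 6 Conclusion

We analyzed the order of saturation under stochastic RMSprop and Adam with a constant learning rate and $\epsilon=0$. Superexponential gates asymptotically follow a weighted vote of gradient signs, with threshold $p_*$. Gates with at most exponential saturation follow the mean gradient when the optimizer is tuned. The advantage of faster saturation under gradient flow therefore does not extend to these optimizers in general.

## Appendix A Details on Theoretical Results

In A.1–A.6, the gate is superexponential and Assumption 4.1 holds. Constants may depend on the gate, $D$, $z_1$, the hyperparameters, $\omega$ and $p_0$. We work above a large level $Z$. The symbol $o(1)$ denotes a term that tends to zero uniformly as $Z\to\infty$, with all other parameters fixed. In the lemmas, probabilities are conditional on the history at the starting time.

### A.1 Tail Estimates

Call a positive function $g$ *steep* if $a=-(\log g)'$ satisfies $a\to\infty$ and $a'/a^2\to0$ as $z\to\infty$. By definition, $\phi'$ is steep.

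**Lemma A.1.** *Both $\psi(z)$ and $\psi(-z)$ are steep.*

*Proof.* For $\psi(z)$ we have $a=1/\ell_\phi-(D-1)\phi'/\phi$. Thus $a\sim1/\ell_\phi$ and $a'=o(\ell_\phi^{-2})$.

For the other end, put $m=(1-\phi)/\phi'$. Since $(\ell_\phi\phi')'=(\ell_\phi'-1)\phi'$, l'Hôpital's rule gives $m\sim\ell_\phi$. Hence $m'=m/\ell_\phi-1\to0$. The function $\psi(-z)=D(1-\phi(z))^{D-1}\phi'(z)$ has $a=1/\ell_\phi+(D-1)/m$. So $a\sim D/\ell_\phi$ and $a'=o(\ell_\phi^{-2})$. ∎

Consequently, every result below has a mirror image under $(z,\xi)\mapsto(-z,-\xi)$.

Put $\chi=-\psi'$ and $\ell=\psi/\chi$, so that $\ell\to0$ and $\ell'\to0$. We work on a half-line where $\chi>0$ and $|\ell'|\le1/4$. There $(\log\psi)'=-1/\ell$ and $(\log\chi)'=-(1+\ell')/\ell$, so both functions decrease and $\psi$ is convex.

Let $s\ge0$, and let $L$ be either $\ell(y)$ or $\ell(y+s)$. At distance $u$ from the chosen endpoint, $\ell\le L+u/4$. Integration gives

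$$
\frac{\psi(y)}{\psi(y+s)}\ge\Big(1+\frac s{4L}\Big)^4\ge1+\frac sL,\qquad
\frac{\chi(y)}{\chi(y+s)}\ge\Big(1+\frac s{4L}\Big)^3.\tag{2}
$$

For fixed $C$ and large $y$, the condition $\ell'\to0$ also gives

$$
|y'-y|\le C\ell(y)\ \Longrightarrow\ \tfrac12\le\frac{\ell(y')}{\ell(y)}\le2,\quad e^{-2C}\le\frac{\psi(y')}{\psi(y)}\le e^{2C}.\tag{3}
$$

### A.2 Normalized Dynamics

Let $b=\sqrt{\beta_2}$, $\bar h=\sup h_k$ and $\underline h=\inf h_k>0$. For $k\ge2$, define

$$
r_k=\frac{\psi(z_k)}{b\sqrt{V_{k-1}}},\qquad x_k=r_k\xi_k.
$$

On the half-line, also define $t_k=r_k/\ell(z_k)=\chi(z_k)/(b\sqrt{V_{k-1}})$. Then (1) becomes

$$
w_k=\frac{\rho w_{k-1}+x_k}{\sqrt{1+x_k^2}},\qquad
r_{k+1}=\frac{r_k}{b\sqrt{1+x_k^2}}\,\frac{\psi(z_{k+1})}{\psi(z_k)}.\tag{4}
$$

The same recursion holds for $t_k$, with the ratio of $\chi$ in place of the ratio of $\psi$.

By Cauchy–Schwarz, $|w_k|\le W:=(1-\rho^2)^{-1/2}$. In particular, $z_k\ge Z$ forces $k$ to be large, so $h_k=h+o(1)$. Since $|w_k|\le\rho|w_{k-1}|+r_k$,

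$$
\sum_{j\le k<n}|w_k|\le\frac{W+\sum_{j<k<n}r_k}{1-\rho}.\tag{5}
$$

Backward steps have a better bound. If $z_k$ is on the half-line, then

$$
w_k\ge-\frac{r_k}{1-\beta_1},\qquad z_{k+1}\ge z_k-Br_k,\qquad B:=\frac{\bar h}{1-\beta_1}.\tag{6}
$$

Indeed, suppose $M_k<0$, and let $j<k$ be the last index with $M_j\ge0$. The iterates $z_{j+1},\dots,z_k$ decrease, so $\psi(z_i)\le\psi(z_k)$ for $j<i\le k$. Therefore $M_k\ge-\psi(z_k)/(1-\beta_1)$. Now use $V_k\ge b^2V_{k-1}$.

Assumption 4.1 provides $a_0,q>0$ such that each of the events $\xi_k\le-a_0$ and $\xi_k\ge a_0$ has conditional probability at least $q$. Fix $\bar r\le1/(2W)$ so small that

$$
\gamma:=\frac1{b\sqrt{1+\bar r^2}}>1,\qquad \frac{B\bar r\gamma}{\gamma-1}\le\frac12 .
$$

Given thresholds $r_*\in(0,\bar r]$ and $R\ge1$, call time $k$ *quiet* if $r_k\le r_*$ and *loud* otherwise. Call it a *vote* if $r_k>R$. If the times $i,\dots,k-1$ are quiet, then (4) gives

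$$
r_k\ge\gamma^{k-i}r_i\frac{\psi(z_k)}{\psi(z_i)},\qquad t_k\ge\gamma^{k-i}t_i\frac{\chi(z_k)}{\chi(z_i)}.\tag{7}
$$

### A.3 Quiet Stretches Are Negligible

**Lemma A.2.** *Let $\delta>0$. The following holds for every sufficiently small $r_*$, every $R\ge1$, and every $Z$ sufficiently large in terms of these. Let $j\ge2$ be a quiet stopping time with $z_j\ge Z$. Let $j'$ be the next loud time, and put $S=\sum_{j\le k<j'}r_k$. Then:*

- *(a) $z_k\ge z_j-1$ for $j\le k\le j'$;*
- *(b) $j'<\infty$ almost surely, and $\mathbb ES^n\le n!\,\delta^n$ for all $n\ge1$;*
- *(c) $\mathbb P(j'\text{ is not a vote})\le\delta$.*

*Proof.* **Step 1: localization.** Suppose $k<j'$ is the first time after $j$ with $z_k<z_j-1/2$. For $j\le i<k$ we have $\psi(z_i)\le\psi(z_k)$, so (7) gives $r_i\le\gamma^{i-k}r_*$. By (6), $z_j-z_k\le Br_*/(\gamma-1)\le1/2$, a contradiction. The last step loses at most $Br_*\le1/2$. This proves (a).

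**Step 2: classification of times.** Fix $K\ge\max\{1,2/(b\underline h)\}$, to be chosen before $r_*$. Call $k\in[j,j')$

- *coasting* if $w_{k-1}>K\ell(z_k)$;
- *armed* if it is not coasting and $t_k\ge1/K$;
- *idle* otherwise.

For coasting $k>j$, (2) and (4) give

$$
r_k\le\frac{r_{k-1}}{b\underline hK}\le\frac{r_{k-1}}2.\tag{8}
$$

Independently of this classification, call $k\in[j,j')$ *exposed* if

$$
r_k\,\psi(z_k-Br_k)>b\,r_*\,\psi(z_k).\tag{9}
$$

By (4) and (6), if $k\in[j,j')$ and $k+1$ is loud, then $k$ is exposed.

For fixed $C$, the bound $t_k\le C$ implies $r_k=o(1)$ and, by (3), $\psi(z_k-Br_k)\le e^{2BC}\psi(z_k)$. This contradicts (9). Using also $\ell'\to0$, we conclude that at exposed times

$$
1/t_k=o(1),\qquad \ell(y)=o(r_k)\quad\text{for }y\in[z_k-Br_k,z_k].\tag{10}
$$

**Step 3: a short negative run ends the stretch.** Let $k$ be armed. Suppose that $\xi_k,\dots,\xi_{k+n-1}\le-a_0$ and $j'>k+n$. We claim that there is $n_K$, independent of $r_*$ and of large $Z$, such that

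$$
n<n_K+\log_2\log(e/r_k),\qquad\text{and } n<n_K\text{ if }k\text{ is exposed.}\tag{11}
$$

Write $\ell_k=\ell(z_k)$. During the run, $(w_i)_+\le\rho(w_{i-1})_+$. Hence $z_i\le z_k+C_K\ell_k$ for $k\le i\le k+n$, where $C_K=\bar hK/(1-\rho)$. Put $c_1=e^{-2C_K}/2$. Monotonicity, (3) and (7) give

$$
r_i\ge c_1\gamma^{i-k}r_k\ge c_1\gamma^{i-k}\ell_k/K,\qquad t_i\ge c_1\gamma^{i-k}/K .
$$

Let $c_2=\underline ha_0/3$ and $u_i=c_2t_i/4$. There is $n_1=n_1(K)$ such that $a_0r_i\ge2K\ell_k$ and $u_i\ge e$ for $k+n_1\le i<k+n$. For these $i$, (4) gives $w_i\le-a_0r_i/3$, and so

$$
z_{i+1}\le z_i-c_2r_i .
$$

By (2) and (7), $u_{i+1}\ge u_i^2$ and $r_{i+1}\ge u_ir_i$. If $n>n_1$, it follows that

$$
1>r_{k+n}\ge c_1r_k\exp(2^{n-n_1-1}).
$$

This gives the first bound in (11).

Since $\ell_k\le Kr_k$, we also have

$$
z_{k+n}\le z_k+\big(C_KK-(n-n_1)c_1c_2\big)r_k .
$$

Once $n$ exceeds a constant depending on $K$, we have $z_{k+n}\le z_k-Br_k$ and $b\gamma^n\ge1$. If $k$ is exposed, (7) and (9) then give $r_{k+n}>r_*$, a contradiction. This proves (11).

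**Step 4: counting armed times.** Let $\pi_k=\mathbb E[2^{-(j'-k)}\mid\mathcal F_k]$, with $2^{-\infty}=0$. Since $\sum_{j\le k<j'}2^{-(j'-k)}\le1$ on every path,

$$
\mathbb E\sum_{j\le k<j'}\pi_k\le1 .
$$

A negative run of length $n$ has conditional probability at least $q^n$. Put $\nu=\log_2(2/q)$. By (11), there is $c_K>0$ such that $\pi_k\ge c_K[\log(e/r_k)]^{-\nu}$ at armed times, and $\pi_k\ge c_K$ at armed exposed times. Hence

$$
\mathbb E\sum_{k\text{ armed}}r_k\le\frac1{c_K}\sup_{r\le r_*}r[\log(e/r)]^\nu,\qquad
\mathbb E\,\#\{k\text{ armed and exposed}\}\le\frac1{c_K}.\tag{12}
$$

**Step 5: proof of (b).** Truncate the stretch after finitely many steps, and call the truncated sum $\tilde S$. By (8), coasting times contribute at most $r_*+\tilde S/(b\underline hK)$.

At an idle time, convexity of $\psi$ and (7) give $r_{k+1}\ge\gamma r_k(1-\bar h|w_k|/\ell(z_k))$. Thus

$$
r_k\le r_{k+1}/\gamma+\bar h|w_k|/K .
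$$

Sum this over the idle times, bounding the final term of $\tilde S$ by $r_*$. With (5), we obtain

$$
\tilde S\le\sum_{k\text{ armed}}r_k+2r_*+\frac{\tilde S}\gamma+\frac{C(1+\tilde S)}K,
$$

where $C$ does not depend on $K$ or $r_*$. Choose $K$ large and absorb the terms containing $\tilde S$. Then choose $r_*$ small. By (12) and monotone convergence, $\mathbb ES\le\delta$.

If $j'=\infty$, then $S<\infty$ and (5) make $z_k$ converge. But then (7) gives $r_k\to\infty$. So $j'<\infty$ almost surely.

After increasing $Z$ by 1, part (a) lets us apply the first-moment bound from every time in $[j,j')$. As in Khasminskii's lemma, we write

$$
S^n\le n!\sum_{j\le k_1\le\dots\le k_n<j'}r_{k_1}\cdots r_{k_n}
$$

and condition successively. This gives $\mathbb ES^n\le n!\,\delta^n$.

**Step 6: counting exposed times.** By (10), exposed times are not idle.

Suppose $k>j$ is exposed and coasting. We show that $k-1$ is exposed. With $y=z_k-Br_k$, condition (9) reads $\psi(y)>b^2r_*\sqrt{V_{k-1}}$. By (8) and $z_{k-1}<z_k$, we have $z_{k-1}-Br_{k-1}\le y-Br_k$. By (2) and (10), $\psi(y-Br_k)\ge\psi(y)/b$. Therefore

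$$
\psi(z_{k-1}-Br_{k-1})>b\,r_*\sqrt{V_{k-1}}\ge b^2r_*\sqrt{V_{k-2}},
$$

as required.

Now let $k$ be exposed. If $k+1$ is exposed and coasting, then $w_k>0$ and $t_{k+1}\ge1$. By (2),

$$
1\le t_{k+1}\le\frac{t_k}b\Big(1+\frac{\underline hw_k}{4\ell(z_k)}\Big)^{-3}.
$$

Hence $0<w_k\le Cr_kt_k^{-2/3}=o(r_k)$. By (4), this confines $\xi_k$ to an $\mathcal F_k$-measurable interval of length $o(1)$. The event therefore has conditional probability at most $1/2$.

Let $\mathcal N$ count the exposed times up to a finite horizon. The last two paragraphs and (12) give $\mathbb E\mathcal N\le1/c_K+1+\mathbb E\mathcal N/2$. So the expected total number of exposed times is at most $2/c_K+2$.

**Step 7: proof of (c).** At an exposed time $k$, consider two values $\xi,\xi'\in[-1,1]$ of $\xi_k$ that both give $r_{k+1}\in(r_*,R]$. Let $y,y'$ be the resulting values of $z_{k+1}$.

By (4), $\psi(y)$ and $\psi(y')$ differ by a factor of at most $2R/r_*$. So (2) gives $|y-y'|\le(2R/r_*)\ell(y)$.

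Moreover, $\ell(y)=o(r_k)$. If $y\le z_k$, this follows from (6) and (10). If $y>z_k$, then (4) gives $r_k>br_*$, while $\ell(y)=o(1)$.

On the other hand, for $|x|\le\bar r$,

$$
\frac{d}{dx}\frac{\rho w_{k-1}+x}{\sqrt{1+x^2}}=\frac{1-\rho w_{k-1}x}{(1+x^2)^{3/2}}\ge\frac14 .
$$

Thus $|y-y'|\ge\underline hr_k|\xi-\xi'|/4$, and so $|\xi-\xi'|=o(1)$.

It follows that $\mathbb P(r_*<r_{k+1}\le R\mid\mathcal F_k)=o(1)$ at exposed times. At other quiet times this probability is zero. Summing with Step 6 proves (c). ∎

### A.4 Reduction to a Random Walk

**Lemma A.3.** *There is $C_0$ such that, for every $\delta>0$, there are $r_*,R,Z$ with the following properties. Let $k\ge2$ be a stopping time with $z_k\ge Z$. Let $k'>k$ be the next loud time, and put $S=\sum_{k<i<k'}r_i$. Then:*

- *(a) $k'<\infty$ almost surely and $\mathbb ES^n\le n!\,\delta^n$. For $k\le i\le k'$, we have $-C_0\le z_i-z_k\le C_0(1+S)$.*
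- *(b) $\mathbb P(k'\text{ is not a vote})\le\delta$.*
- *(c) If $k$ is a vote, then $\mathbb P(|z_{k'}-z_k-J|>\delta)\le\delta$, where $J=H$ if $\xi_k>0$ and $J=-h$ otherwise.*

*Proof.* Take $\delta'>0$ small in terms of $\delta$. Choose $a\in(0,1)$ with $2\omega(2a)\le\delta'$, and then $R\ge(W+1)/(a\delta')$. Take $r_*\le\delta'$ and $Z$ large enough that Lemma A.2 applies with $\delta'$ from level $Z-\bar hW$.

Part (a) follows from (5) and from Lemma A.2 at time $k+1$, if that time is quiet. If $k$ is quiet, (b) is Lemma A.2(c).

Let $k$ be loud. Outside an event of probability $\delta'$, we have $|\xi_k|\ge a$ and $|\xi_k+\rho w_{k-1}/r_k|\ge a$. Then

$$
|w_k|\ge\frac{ar_*}2,\qquad \frac{r_*}2\le\frac{r_k}{b\sqrt{1+x_k^2}}\le\frac1{ab}.
$$

By (2) and (4), for large $Z$, time $k+1$ is a vote if $w_k<0$ and is quiet if $w_k>0$. In the second case, apply Lemma A.2(c). This proves (b).

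If $k$ is a vote, then on the same event $|w_k-\operatorname{sign}\xi_k|\le\delta'$. For $\xi_k<0$, we get $k'=k+1$ and $z_{k'}-z_k=-h+O(\delta')+o(1)$.

For $\xi_k>0$, time $k+1$ is quiet. At quiet times, (4) gives $|w_i-\rho w_{i-1}|\le2r_i$. Summing over $k<i<k'$ yields

$$
(1-\rho)\sum_{k\le i<k'}w_i=w_k-\rho w_{k'-1}+O(S).
$$

We have $w_{k'-1}\ge-r_*/(1-\beta_1)$ by (6). Also $w_{k'-1}<r_*$, since otherwise (2) and (4) would make $k'$ quiet. Using (5) and $h_i=h+o(1)$, we obtain

$$
z_{k'}-z_k=H+O(\delta'+S)+o(1)(1+S).
$$

Finally, $\mathbb P(S>\sqrt{\delta'})\le\sqrt{\delta'}$. This proves (c). ∎

Write $\Lambda_p(\theta)=pe^{\theta H}+(1-p)e^{-\theta h}$.

**Lemma A.4.** *Let $\theta\ne0$ and $\kappa\in(0,1/4)$. Suppose $\Lambda_{p_k}(\theta)\le1-2\kappa$ whenever $z_k\ge Z_0$. Then there are $r_*$, $Z>C_0$ and $C$ with the following properties. Let $k_0\ge2$ be a stopping time with $z_{k_0}\ge Z$, and let $k_1<k_2<\cdots$ be the subsequent loud times. Put $X_n=z_{k_n}$ and $N=\inf\{n:X_n<Z\}$.*

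- *(a) If $\theta>0$, then $N<\infty$ almost surely, and $\mathbb P(\max_{k_0\le i\le k_N}z_i\ge x)\le Ce^{\theta(X_0-x)}$.*
- *(b) If $\theta<0$, then with probability at least $1-Ce^{\theta(X_0-Z)}$, the iterates remain positive from time $k_0$ on and tend to $+\infty$.*

*Proof.* Apply Lemma A.3 with $\delta\le1/(4|\theta|C_0)$ and $Z>\max\{Z_0,C_0\}$. For one passage from $k$ to $k'$, put $\Delta=z_{k'}-z_k$ and $\Gamma=\max_{k\le i\le k'}|z_i-z_k|$. Part (a) of that lemma gives

$$
\mathbb Ee^{2|\theta|\Gamma}\le2e^{2|\theta|C_0}=:G^2 .
$$

By Cauchy–Schwarz, $\mathbb Ee^{\theta\Delta}\le G$ and $\mathbb E[e^{\theta\Delta};\,k'\text{ is not a vote}]\le G\sqrt\delta$. If $k$ is a vote, then also

$$
\mathbb Ee^{\theta\Delta}\le e^{|\theta|\delta}(1-2\kappa)+G\sqrt\delta .
$$

Let $U_n=e^{\theta X_n}$ if $k_n$ is a vote, and $U_n=4Ge^{\theta X_n}$ otherwise. On $\{N>n\}$, the conditional mean of $U_{n+1}/U_n$ is at most

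- $e^{|\theta|\delta}(1-2\kappa)+(1+4G)G\sqrt\delta$ if $k_n$ is a vote, and
- $1/4+G\sqrt\delta$ otherwise.

Both are at most $1-\kappa$ for small $\delta$. Hence

$$
\mathbb E[e^{\theta X_n};\,N\ge n]\le4G(1-\kappa)^ne^{\theta X_0}.\tag{13}
$$

If $\theta>0$, then $e^{\theta X_n}\ge e^{\theta Z}$ on $\{N>n\}$, so $\mathbb P(N>n)\to0$. The passage starting at $k_n$ reaches $x$ with conditional probability at most $Ge^{\theta(X_n-x)}$. Summing with (13) proves (a).

If $\theta<0$, then $e^{\theta(X_n-Z)}\ge1$ on $\{N=n\}$. So $\mathbb P(N<\infty)\le(4G/\kappa)e^{\theta(X_0-Z)}$. On $\{N=\infty\}$, (13) shows that $\sum_ne^{\theta X_n}<\infty$ almost surely, so $X_n\to\infty$. Since $z_i\ge X_n-C_0$ for $k_n\le i\le k_{n+1}$, part (b) follows. ∎

**Lemma A.5.** *Let $C_1=\bar hW/(1-\rho)$. For each $Y>0$ there is $n$ with the following property. If $k\ge2$, $|z_k|\le Y$ and $\xi_k,\dots,\xi_{k+n-1}\le-a_0$, then $z$ falls below $-Y$ by time $k+n$, without first exceeding $z_k+C_1$. This run has conditional probability at least $q^n$.*

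*Proof.* The upper bound follows from $(w_i)_+\le\rho(w_{i-1})_+$. Since $\psi$ is bounded, $M_i$ and $V_i$ are uniformly bounded. While $z$ stays in $[-Y,Y+C_1]$, we have $\psi\ge\psi_0>0$, and so $M_i\le C\beta_1^{i-k+1}-a_0\psi_0$. After a bounded number of steps, every step therefore decreases $z$ by at least a fixed amount. ∎

### A.5 Proof of Theorem 4.3

We have $\Lambda_p(0)=1$, and $\Lambda_p'(0)=pH-(1-p)h$ has the sign of $p-p_*$. Also, $\Lambda_p(\theta)$ increases with $p$ for $\theta>0$ and decreases with $p$ for $\theta<0$.

In case 1, Lemma A.4(a) applies with a small $\theta>0$. Almost surely, every visit to $[Z,\infty)$ is followed by a return below $Z$. Thus $z_k\not\to\infty$.

In case 2, Lemma A.4(b) applies with a small $\theta<0$. Combine it with the mirror image of Lemma A.5. For each $Y$, this gives $c_Y>0$ such that

$$
\mathbb P(z_i\to\infty\mid\mathcal F_k)\ge c_Y\qquad\text{whenever }k\ge2\text{ and }z_k\ge-Y .
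$$

In particular, $\mathbb P(f_k\to1)>0$. By Lévy's zero–one law, the left side converges almost surely to the indicator of $\{z_i\to\infty\}$. Hence $z_k\to\infty$ almost surely on the event $\{\limsup z_k>-\infty\}$. On the complement, $z_k\to-\infty$.

The mirrored statements follow from Lemma A.1. ∎

### A.6 Proof of Theorem 4.5

**Upper bound.** Fix $\theta\in(0,\theta_*)$, so that $\Lambda_p(\theta)<1$. Take $Z$ from Lemma A.4(a). Start an *excursion* at the first time $k_0\ge2$ with $z_{k_0}\ge Z+C_1$, end it at $k_N$, and repeat.

Steps are bounded, so the starting points are bounded by a constant. Each excursion therefore reaches $x$ with conditional probability at most $Ce^{-\theta x}$.

An excursion ends in $[Z-C_0,Z)$. By Lemma A.5, with probability bounded below, the iterates then reach any prescribed negative level before another excursion starts. Since $1-p>p_*$, the mirror image of Lemma A.4(b) applies. From a sufficiently negative level, the iterates stay negative forever with probability at least $1/2$.

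The number of excursions thus has finite mean. Hence $\mathbb P(\sup_kz_k\ge x)\le C'e^{-\theta x}$ for large $x$.

**Lower bound.** We use the classical Cramér change of measure. Fix a small $\delta$, and take $r_*,R$ and $Z>0$ from Lemma A.3. By Lemma A.3 and the mirror image of Lemma A.5, a vote with $z_k\ge Z$ occurs with positive probability.

From any such vote, consider the following two disjoint events. In both, the next loud time is required to be a vote.

- $\xi_k>0$ and the displacement is at least $H-\delta$. This has conditional probability at least $p-2\delta$.
- $\xi_k<0$ and the displacement is at least $-h-\delta$. This has conditional probability at least $1-p-2\delta$.

Give the increments $H-\delta$ and $-h-\delta$ these two lower bounds as weights. For any finite sequence of increments with nonnegative partial sums, the corresponding events occur in succession with probability at least the product of the weights.

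Let $\theta_\delta$ be the positive root of

$$
(p-2\delta)e^{\theta(H-\delta)}+(1-p-2\delta)e^{-\theta(h+\delta)}=1 .
$$

The left side is convex and is below 1 at $\theta=0$. So the root is unique, the derivative there is positive, and $\limsup_{\delta\to0}\theta_\delta\le\theta_*$.

Use the two summands at $\theta_\delta$ as step probabilities for a random walk with these increments. This walk has positive drift. With some probability $c>0$, it stays nonnegative and tends to infinity.

Consider the sequences that stay nonnegative and first reach $x$ at their last step. They have total probability at least $c$ under this walk, and they end at or below $x+H$. Their total weight is therefore at least $ce^{-\theta_\delta(x+H)}$. The corresponding events are disjoint, so $\mathbb P(\sup_kz_k\ge x)\ge c'e^{-\theta_\delta x}$. Letting $\delta\to0$ gives the lower bound on the exponent.

For the fast gate, $\log T=\sinh z+o(1)$ as $z\to\infty$. Thus $z=\log\log T+O(1)$, which gives the last assertion. ∎

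### A.7 Proof of Theorem 5.1

We compare Adam with its stationary mean update, an approach also used by Dereich et al. (2025).

Let $A$ be a Lipschitz constant of $\log\phi'$. Then $\phi(z)\ge\int_0^\infty\phi'(z)e^{-As}\,ds=\phi'(z)/A$. Hence $\log\psi$ is $DA$-Lipschitz. With $\kappa=DA\bar hW$, which is proportional to $\eta$,

$$
e^{-\kappa i}\le\psi(z_{k-i})/\psi(z_k)\le e^{\kappa i}\qquad(0\le i<k).
$$

Extend $(\xi_k)$ to a two-sided i.i.d. sequence, and define

$$
F_k(\mathbf a)=\frac{\sum_{i\ge0}\beta_1^ia_i\xi_{k-i}}{\big(\sum_{i\ge0}\beta_2^ia_i^2\xi_{k-i}^2\big)^{1/2}},\qquad \hat w_k=F_k(1,1,\dots).
$$

Suppose $e^\kappa<1/\sqrt{\beta_2}$. Let $\underline w_k$ be the infimum of $F_k(\mathbf a)$ over all $\mathbf a$ with $0\le a_i\le e^{\kappa i}$ for all $i$, and $a_i\ge e^{-\kappa i}$ for $i\le1/\kappa$.

The sequence $(\underline w_k)$ is stationary, ergodic and bounded by $W$. For $k>1/\kappa$, we have $w_k\ge\underline w_k$. Since $h_k\to h$, the ergodic theorem gives

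$$
\liminf_kz_k/k\ge h\,\mathbb E\underline w_0\quad\text{almost surely.}
$$

As $\kappa\to0$, the two series in $F_0$ converge to their values at $\mathbf a=(1,1,\dots)$, uniformly over admissible $\mathbf a$. So $\mathbb E\underline w_0\to\mathbb E\hat w_0$ by bounded convergence. It remains to prove $\mathbb E\hat w_0>0$.

**Case (a).** Expand the numerator of $\hat w_0$. Given the other variables, its $i$-th term is $\beta_1^ig(\xi_{-i})$, where $g(x)=x/\sqrt{\beta_2^ix^2+s}$ and $s>0$. This term is bounded in absolute value by $\rho^i$. The function $g$ is odd and strictly increasing, so $g(\mu+\zeta)+g(\mu-\zeta)>0$ for all $\zeta$. By symmetry, every term has nonnegative mean, and the term $i=0$ has positive mean.

**Case (b).** Put

$$
P=\sum_{i\ge0}\beta_1^i\xi_{-i},\qquad Q=(1-\beta_2)\sum_{i\ge0}\beta_2^i\xi_{-i}^2,\qquad m=\mathbb E\xi_0^2 .
$$

Then $\hat w_0/\sqrt{1-\beta_2}=P/\sqrt Q$, with $\mathbb EQ=m$ and $\operatorname{Var}Q\le1-\beta_2$.

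By Chebyshev's inequality and $|\hat w_0|\le W$, the event $\{Q<m/2\}$ contributes at most $4W\sqrt{1-\beta_2}/m^2$ in absolute value to $\mathbb E[P/\sqrt Q]$. This tends to zero as $\beta_2\to1$, because $W$ stays bounded. On the complementary event, $P/\sqrt Q$ is bounded, and $Q\to m$ in probability. Therefore

$$
\frac{\mathbb E\hat w_0}{\sqrt{1-\beta_2}}\longrightarrow\frac{\mu}{(1-\beta_1)\sqrt m}>0\qquad(\beta_2\to1).
$$

Finally, the sigmoid has $T_k\sim e^{z_k}$ as $z_k\to\infty$, so its time scale grows exponentially. ∎
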